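\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{Fewer Steps to StEP: A Short Proof of the\\
Characterization of Recourse Directions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recourse direction tells a rejected applicant which way to change their features.
Hamer, Perello, Valladares, Viswanathan and Zick showed that six axioms force this direction to be the one used by their StEP algorithm: a distance-weighted sum of the vectors leading to positively classified datapoints.
We give a simpler, self-contained proof.
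Monotonicity and continuity imply that a datapoint tied with the applicant in some feature has no effect on that coordinate of the direction.
It follows that a smallest counterexample to the formula lies on a line, and this cannot survive a small perturbation.
The argument needs neither the separation lemma nor the computation of intersecting affine lines on which the earlier proofs rest.
It also applies to weights of either sign.
\end{abstract}

\section{Introduction}\label{sec:intro}
A bank turns down a loan and wants to advise the applicant, using only its records of past decisions. How should those records be combined?
The Stepwise Explainable Paths (StEP) method of \citet{hamer2024} lets each approved customer pull the applicant towards themselves, and adds up the pulls.
Their main theorem says that every rule obeying six natural axioms has this form.
None of the axioms mentions addition, so a proof must explain why datapoints cannot interact.
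We show that it is enough to look at \textbf{ties}, that is, at datapoints which agree with the applicant in some feature.

\subsection{Our Contributions}
We give a short proof of both implications of \citet[Theorem~3.1]{hamer2024}, using no outside results (Section~\ref{subsec:main}).
The idea is to trade the monotonicity axiom, an inequality, for an equality about ties.
An equality is preserved when we subtract the proposed formula, so we can work with the error term alone.
Rotating a datapoint onto the first axis then creates a tie in all the other features at once.
The same argument characterizes rules that are not monotone (Section~\ref{subsec:signed}).

The published statement leaves some conventions implicit, such as having at least two features and a continuous weight function.
We state them explicitly, and show in Appendix~\ref{apdx:conventions} that the equivalence is false without them.

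\subsection{Related Work}
The closest proofs are those of \citet[Theorem~3.1 and Lemma~3.2]{hamer2024} and, earlier, \citet[Lemma~4.1 and Theorem~4.2]{sliwinski2019}, who characterize Monotone Influence Measures (MIM).
They follow one plan, and we know of no other proof.
A lemma first shows that inserting a datapoint changes the direction by a multiple of that point's displacement.
It is proved by contradiction, with a rotation that separates two independent or opposite vectors.
The lemma and the symmetry axioms settle datasets of size one.
The inductive step then expands the rule on the three datasets obtained by deleting either or both of two points, and intersects two affine lines.
From these proofs we keep the initial normalization, the treatment of the empty dataset, induction on size, and the idea of perturbing collinear data.

Our equality about ties is an analogue of the null player condition of \citet{shapley1953}.
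Extracting an equality from a monotonicity axiom and then inducting is familiar from the characterization of the Shapley value by \citet{young1985}.
In aggregation theory, \citet{gagolewski2020} show that idempotent, coordinatewise monotone and orthogonally equivariant maps on multidimensional data are weighted centroids.
Their monotonicity concerns moving a point, whereas the axiom here concerns inserting one.

\section{Preliminaries}\label{sec:prelims}
There are $m\ge2$ features. We write $\vec e_1,\dots,\vec e_m$ for the standard basis of $\R^m$ and $\|\cdot\|$ for the Euclidean norm; other rotation invariant distances are treated in Appendix~\ref{apdx:conventions}.
A \emph{recourse direction} assigns a vector $\vec d(\vec x,\X,f)\in\R^m$ to every finite \emph{dataset} $\X\subseteq\R^m$, \emph{model} $f:\R^m\to\{\pm1\}$, and \emph{point of interest} $\vec x\notin\X$ with $f(\vec x)=-1$.
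As in the proof of \citet{hamer2024}, $\X$ stands for the data passed to the rule, which in their algorithm is one cluster.
The StEP direction with weight function $\alpha$ is
\begin{equation}\label{eq:step}
\vec d(\vec x,\X,f)=\sum_{\vec y\in\X:\ f(\vec y)=1}\alpha(\|\vec y-\vec x\|)\,(\vec y-\vec x).
\end{equation}

\begin{example}\label{ex:tie}
Take credit score and bank balance as the features, and add one approved customer to the records.
If the customer's balance is slightly above the applicant's, the recommended change in balance should not fall.
If it is slightly below, the recommended change should not rise.
A continuous rule must therefore leave this recommendation unchanged when the two balances are equal.
\end{example}

\section{Characterizing Stepwise Explainable Paths}\label{sec:characterization}
We first list the axioms and prove the characterization, and then record what the proof gives without monotonicity.

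\subsection{From the Axioms to the Direction}\label{subsec:main}
The following axioms are due to \citet{hamer2024}.
\begin{description}[leftmargin=0cm]
\item[Shift Invariance (SI)] For every $\vec b\in\R^m$, we have $\vec d(\vec x+\vec b,\X+\vec b,f(\cdot-\vec b))=\vec d(\vec x,\X,f)$.
\item[Rotation/Reflection Faithfulness (RRF)] For every orthogonal matrix $A$, we have $\vec d(A\vec x,A\X,f\circ A^{-1})=A\vec d(\vec x,\X,f)$.
\item[Continuity (C)] The vector $\vec d(\vec x,\X,f)$ varies continuously when the points of $\X$ move and keep their labels.
\item[Data Manifold Symmetry (DMS)] Models that agree on $\X$ give the same direction.
\item[Negative Classification Indifference (NCI)] Deleting a point labeled $-1$ from $\X$ does not change the direction.
\item[Positive Classification Monotonicity (PCM)] Inserting a point $\vec y$ labeled $1$ into $\X$ weakly increases $d_i$ if $y_i>x_i$, and weakly decreases $d_i$ if $y_i<x_i$.
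\end{description}

\begin{theorem}[\citealp{hamer2024}]\label{thm:main}
The recourse directions obeying SI, RRF, C, DMS, NCI and PCM are exactly those of the form \eqref{eq:step} with $\alpha:(0,\infty)\to[0,\infty)$ continuous.
\end{theorem}

\begin{proof}
In \eqref{eq:step}, negative points contribute nothing, and each positive point contributes its displacement from $\vec x$ times a non-negative continuous function of its distance from $\vec x$. All six axioms follow term by term.

Conversely, let $\vec d$ obey the axioms. For finite $S\subseteq\R^m\setminus\{\vec0\}$, put $D(S)=\vec d(\vec0,S,h)$, where $h$ is the model that rejects only the origin. By NCI, SI and DMS,
\[
\vec d(\vec x,\X,f)=D\bigl(\{\vec y-\vec x:\vec y\in\X,\ f(\vec y)=1\}\bigr).
\]
RRF gives $D(AS)=AD(S)$ for orthogonal $A$, and taking $A=-I$ shows $D(\emptyset)=\vec0$. Define
\[
\alpha(r)=\frac{D_1(\{r\vec e_1\})}{r},
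\qquad
E(S)=D(S)-\sum_{\vec y\in S}\alpha(\|\vec y\|)\,\vec y.
\]
Then $\alpha$ is non-negative by PCM and continuous by C. The error $E$ is continuous and satisfies $E(AS)=AE(S)$. We must show that it vanishes.

\smallskip\noindent\textbf{Ties have no effect.}
Let $\vec y\in S$ have $y_i=0$, and put $T=S\setminus\{\vec y\}$. For small $\varepsilon>0$, PCM gives
\[
D_i(T\cup\{\vec y-\varepsilon\vec e_i\})\le D_i(T)\le D_i(T\cup\{\vec y+\varepsilon\vec e_i\}).
\]
Letting $\varepsilon\to0$ yields $D_i(T)=D_i(S)$. Hence
\begin{equation}\label{eq:tie}
E_i(S)=E_i(S\setminus\{\vec y\})\qquad\text{whenever $\vec y\in S$ and $y_i=0$.}
\end{equation}

\noindent\textbf{There is no smallest counterexample.}
Suppose that $E(S)\ne\vec0$ with $|S|$ minimum; then $S\ne\emptyset$.
Take any $\vec y\in S$, and rotate $S$ so that $\vec y=\|\vec y\|\vec e_1$.
By \eqref{eq:tie} and minimality, $E_i(S)=0$ for all $i\ge2$, so $\vec y$ is parallel to $E(S)$.
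Moreover $S\ne\{\vec y\}$, since otherwise $E_1(S)=0$ as well, by the definition of $\alpha$.
Both conclusions persist when we undo the rotation, and $\vec y$ was arbitrary.
Thus every smallest counterexample has at least two points and lies on a line through the origin.
Now move one of its points slightly off that line.
By continuity $E$ stays nonzero, so we obtain a smallest counterexample that lies on no line through the origin, a contradiction.
\end{proof}

\subsection{Directions without Monotonicity}\label{subsec:signed}
The last paragraph of the proof involves no inequalities between directions, and never looks at a label. This suggests taking the conclusion of Example~\ref{ex:tie} as an axiom.
\begin{description}[leftmargin=0cm]
\item[Tie Indifference (TI)] Deleting a point $\vec y$ with $y_i=x_i$ from $\X$ does not change $d_i$.
\end{description}

\begin{proposition}\label{prop:signed}
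The recourse directions obeying SI, RRF, C, DMS and TI are exactly those of the form
\[
\vec d(\vec x,\X,f)=\sum_{\vec y\in\X}\alpha_{f(\vec y)}(\|\vec y-\vec x\|)\,(\vec y-\vec x)
\]
with $\alpha_{1},\alpha_{-1}:(0,\infty)\to\R$ continuous.
\end{proposition}

\begin{proof}
The formula obeys the axioms term by term.
Conversely, by SI and DMS the direction is a function $D$ of the set of labeled displacements.
Any finite labeled set of nonzero vectors is realized by a model that rejects the origin and is constant near each of these vectors, so C makes $D$ continuous.
RRF again gives $D(AS)=AD(S)$ and $D(\emptyset)=\vec0$.
Let $\alpha_c(r)=D_1(\{r\vec e_1\})/r$, where the point carries the label $c$, and let $E$ be $D$ minus the displayed sum.
TI gives \eqref{eq:tie}, and the last paragraph of the proof of Theorem~\ref{thm:main} shows that $E$ vanishes.
\end{proof}

StEP is the case $\alpha_{-1}=0\le\alpha_1$. The MIM formula at a rejected point is the case $\alpha_{-1}=-\alpha_1\ge0$.

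\section{Discussion and Conclusion}
The earlier proof is already elementary, and ours shortens it in three places.
The separation lemma gives way to a single limit in the monotonicity axiom.
Datasets of size one need no derivation of their own, since the rotation used for a general dataset handles them too.
Finally, we never reconstruct the direction from its values on smaller datasets: after subtracting the formula, all those values are zero.

The proof also shows what monotonicity contributes.
Its only roles are to supply indifference to ties and to fix the sign of the weights.
Additivity comes from ties, rotations and continuity.

\appendix
\section{Issues with a Literal Reading of the Statement}\label{apdx:conventions}
We compare Theorem~\ref{thm:main} with the wording of \citet{hamer2024}. Nothing in this appendix is needed for the proof.

\paragraph{Number of features.}
The published statement does not exclude $m=1$, although its proof needs two independent vectors.
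For $m=1$ the statement is false. The rule
\[
d(x,\X,f)=\Bigl(\sum_{y\in\X:\ f(y)=1}(y-x)\Bigr)^3
\]
obeys all six axioms, because cubing is odd, continuous and increasing.
At $x=0$, its values on the positively labeled datasets $\{1\}$, $\{2\}$ and $\{1,2\}$ are $1$, $8$ and $27$, so it is not additive.

\paragraph{Rotations and reflections.}
The published RRF axiom allows every matrix of determinant $\pm1$.
That assumption is stronger than ours, so our proof still yields \eqref{eq:step} under it.
However, applying $\operatorname{diag}(r,1/r,1,\dots,1)$ to $S=\{\vec e_1\}$ then gives $\alpha(r)=\alpha(1)$.
Under this reading the axioms characterize only the constant weights, for which \eqref{eq:step} commutes with every invertible linear map.
The equivalence for general weights thus calls for orthogonal matrices, as the name of the axiom indicates.

\paragraph{Continuity.}
The published statement asks only that $\alpha$ be non-negative.
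Since \eqref{eq:step} gives $D(\{r\vec e_1\})=r\alpha(r)\vec e_1$, a weight that is discontinuous on $(0,\infty)$ violates C.
The value $\alpha(0)$ is never used.
One could also read C as requiring continuity when a point crosses the decision boundary.
This again strengthens the assumptions, so our proof still yields \eqref{eq:step}, but only the zero rule survives.
Indeed, let $f(\vec z)=1$ exactly when $z_1\ge r$, where $r>0$.
Then $\vec d(\vec0,\{t\vec e_1\},f)=\vec0$ for $0<t<r$, and letting $t\to r$ forces $\alpha(r)=0$.

\paragraph{The distance.}
A shift and rotation invariant distance has the form $\rho(\|\vec y-\vec x\|)$.
The published proof uses the property that pairs of points at equal distance are congruent, which means that $\rho$ is injective.
This holds for every rotation invariant norm, since such a norm is a multiple of the Euclidean one.
For injective $\rho$, Theorem~\ref{thm:main} carries over on replacing $\alpha$ by $\alpha\circ\rho^{-1}$.
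Without injectivity the statement can fail: the discrete metric allows only constant weights in \eqref{eq:step}, while the axioms do not mention the metric at all.

\end{document}
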